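\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Li}{\mathrm{Li}_2}
\newcommand{\dLE}{\bar{d}_M^{LE}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\allowdisplaybreaks

\begin{document}

\title{The Exact Number of Dilogarithms in a General Formula for the Deterministic Equivalent of the Log-Euclidean Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-Euclidean distance between two large sample covariance matrices has a deterministic equivalent whose known closed form contains a quadratic number of dilogarithms. We show that, once reciprocal arguments are merged, not one of them can be saved by an exact formula that takes the multiplicities and sample sizes as variables. A covariance matrix with $n$ distinct eigenvalues costs exactly $n(3n-1)/2$ dilogarithms when oversampled and $(n+1)(3n-2)/2$ when undersampled, even if algebraic functions, exponentials and logarithms are free and all operations may be nested. For $n\geq5$, such a formula also needs algebraic functions beyond radicals. The count stays quadratic for any univariate special functions that satisfy algebraic differential equations of bounded order. For $n\geq3$, tailoring the formula to given multiplicities and sample sizes saves at most $n+1$ dilogarithms per matrix, unless these integers satisfy one of finitely many linear relations.
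\end{abstract}

\section{Introduction}

Many clustering and classification methods compare sets of multivariate observations through their sample covariance matrices (SCMs). A popular way of comparing two $M\times M$ SCMs is the squared log-Euclidean distance \cite{arsigny06},
\[
\hat{d}_M^{LE}=\frac1M\mathrm{tr}\Big[\big(\log\hat{\mathbf{R}}_1-\log\hat{\mathbf{R}}_2\big)^2\Big],
\]
where the logarithm acts on the positive eigenvalues only. When the sample sizes are comparable to $M$, distances of this type stay close to nonrandom functions of the true covariances, known as deterministic equivalents \cite{pereira24tsp}.

Mestre and Pereira \cite{mestre24} found a closed form for the deterministic equivalent $\dLE$ of $\hat d_M^{LE}$. For a covariance matrix with $n$ distinct eigenvalues, it requires the roots of a polynomial of degree $n$, followed by about $2n^2$ dilogarithms of ratios formed from these roots and the eigenvalues. Sums of dilogarithms also appear in the consistent estimators of the affine-invariant and log-Euclidean distances \cite{couillet19,pereira24tit}.

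There is good reason to hope for something much shorter, because the dilogarithm has many functional equations. For example, if $P$ is a polynomial of degree $n$ with $P(0)=0$, then for suitable branches
\[
\sum_{P(x)=z}\ \sum_{P(y)=1}\Li(x/y)=\Li(z)+\text{constant},
\]
see \cite{zagier07}. Here a double sum over ratios of roots, much like those in \cite{mestre24}, collapses from $n^2$ terms to one. The standard tool for finding such simplifications is the symbol, which replaces $\Li(x)$ by the tensor $x\wedge(1-x)$ \cite{zagier07,goncharov10}. Learning algorithms have also been used to search for short expressions \cite{dersy22,shih26}. On the negative side, extensions of Liouville's theorem restrict the form of integrals that are expressible with dilogarithms \cite{baddoura06,hebisch18,kaur21}. These theorems concern the existence of a formula rather than its length, and we know of no previous lower bound for $\dLE$.

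The purpose of this paper is to determine how far the closed form of \cite{mestre24} can be shortened. Like that closed form, a \emph{general} formula takes the multiplicities and sample sizes as variables. We find the exact minimum number of dilogarithms in a general formula, and it is the number left in \cite{mestre24} after pairing each argument with its reciprocal. We then examine three other possible improvements: avoiding the polynomial roots, using other special functions, and designing a separate formula for each choice of multiplicities and sample sizes. All our bounds concern exact formulas. They do not limit numerical approximation.

\section{Statistical model and admissible formulas}

For $j\in\{1,2\}$, let $\hat{\mathbf{R}}_j=N_j^{-1}\mathbf{Y}_j\mathbf{Y}_j^H$, where $\mathbf{Y}_j$ has size $M\times N_j$. The setting is that of \cite{mestre24}.

\noindent\textbf{(As1)} $\mathbf{Y}_j=\mathbf{R}_j^{1/2}\mathbf{X}_j$, where $\mathbf{X}_1$ and $\mathbf{X}_2$ are independent and have standardized i.i.d.\ entries.

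\noindent\textbf{(As2)} $\mathbf{R}_j$ has $n_j$ distinct eigenvalues $\gamma_1^{(j)}<\dots<\gamma_{n_j}^{(j)}$, which stay in a compact subset of $(0,\infty)$. Their multiplicities are $K_k^{(j)}$ and their eigenprojections are $\boldsymbol{\Pi}_k^{(j)}$.

\noindent\textbf{(As3)} $N_j\neq M$, and $M/N_j$ has a limit in $(0,\infty)\setminus\{1\}$.

We omit the index $j$ when only one matrix is involved. Put $c_k=K_k/N$, $c=\sum_{k=1}^nc_k=M/N$ and
\[
\phi(\omega)=1-\sum_{k=1}^n\frac{c_k\gamma_k}{\gamma_k-\omega}.
\]
Let $\omega(z)$ be the solution of $z=\omega\phi(\omega)$ in the same half-plane as $z$. For $z<0$, it is the real solution at which $\omega\phi(\omega)$ has positive derivative. Define
\begin{equation}\label{eq:Ik}
I_k(g)=\frac1{2\pi\mathrm{j}}\oint g(z)\,\frac{\omega(z)}{z\,(\gamma_k-\omega(z))}\,dz,
\end{equation}
where the contour runs clockwise in the right half-plane around the positive part of the asymptotic spectrum of the SCM. With the overlaps $p_{kl}=M^{-1}\mathrm{tr}[\boldsymbol{\Pi}_k^{(1)}\boldsymbol{\Pi}_l^{(2)}]$, the deterministic equivalent of \cite{pereira24tsp,mestre24} is
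\begin{equation}\label{eq:dbar}
\dLE=\alpha^{(1)}+\alpha^{(2)}-2\sum_{k,l}p_{kl}\,\beta_k^{(1)}\beta_l^{(2)},
\end{equation}
where $\beta_k=I_k(\log)$ and $\alpha=c^{-1}\sum_kc_kI_k(\log^2)$.

We now say what a formula is. Fix $n_1$, $n_2$ and, for each matrix, the regime: oversampled ($c<1$) or undersampled ($c>1$). We consider two choices of variables.
\begin{itemize}
\item In a \emph{general} formula, the variables are the $\gamma_k^{(j)}$, the $c_k^{(j)}$ and the $p_{kl}$ with $k<n_1$, $l<n_2$. The other overlaps are determined by the row and column sums $c_k^{(j)}/c^{(j)}$. These variables may be regarded as continuous, since the values arising from integer data are dense.
\item In a \emph{tailored} formula, the only variables are the $\gamma_k^{(j)}$. The multiplicities, sample sizes and overlaps are fixed, and the formula may depend on them in any way.
\end{itemize}
Take a small complex ball around an admissible value of the variables, and let $\F_0$ be the field of rational functions of the variables over $\CC$. A \emph{formula} is a finite list $y_1,\dots,y_J$ of meromorphic functions on the ball such that, with $\F_i=\F_{i-1}(y_i)$, we have $\dLE\in\F_J$ and each step is of one of three kinds:

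\noindent\textbf{(F1)} $y_i$ is algebraic over $\F_{i-1}$;

\noindent\textbf{(F2)} $y_i=e^{\xi}$ or $y_i=\log\xi$, with $\xi\in\F_{i-1}$;

\noindent\textbf{(F3)} $y_i=g(\xi)$, with $\xi\in\F_{i-1}$ nonconstant and $g$ a holomorphic function of one variable.

Steps of the third kind are \emph{calls}, and only these are counted. A formula is \emph{dilogarithmic} if every call is to a branch of $\Li(x)=-\int_0^x\log(1-s)\,ds/s$. Calls may be nested, and their values may be combined nonlinearly. Since validity is required on one small ball only, the lower bounds also apply to formulas that distinguish cases by the signs of real quantities.

\section{The shortest closed form for $\dLE$}

Some notation will let us treat both regimes together. Let $\mu_0<\dots<\mu_n$ be the zeros of $\omega\phi(\omega)$, so that $\mu_0=0$ if $c<1$ and $\mu_1=0$ if $c>1$. For $k=1,\dots,n$ define positive nodes and signs by
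\begin{align*}
a_k&=\gamma_k-\mu_0, & \sigma_k&=-1,\\
a_{n+k}&=\mu_k-\mu_0, & \sigma_{n+k}&=+1,
\end{align*}
and write $x_{uv}=1-a_v/a_u$. Put $q=n$ if $c<1$ and $q=n+1$ if $c>1$. The first $q$ nodes carry weights: $w_k=c_k$ for $k\leq n$, and $w_{n+1}=1-c$ if $c>1$. We set $w_v=0$ for $v>q$. Finally, let
\[
\mathcal{P}=\{(u,v):1\leq u\leq q,\ u<v\leq2n\},
\]
whose cardinality is
\begin{equation}\label{eq:T}
T=\begin{cases}n(3n-1)/2,&c<1,\\ (n+1)(3n-2)/2,&c>1.\end{cases}
\end{equation}

The following is a compact version of the closed form of \cite{mestre24}. Appendix~A gives a short independent derivation.

\begin{proposition}\label{prop:form}
In both regimes,
\begin{equation}\label{eq:beta}
\beta_k=\frac{\gamma_k}{a_k}\Big[\log a_k-1+\sum_{v\neq k}\frac{\sigma_va_v}{a_v-a_k}\log\frac{a_v}{a_k}\Big]
\end{equation}
and
\begin{align}
c\,\alpha={}&2\sum_{u\leq q}w_u\sum_{v\neq u}\sigma_v\Li(x_{uv})\nonumber\\
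&+\sum_{u\leq q}w_u\big(\log^2a_u-2\log a_u+2\big)-\Delta,\label{eq:alpha}
\end{align}
where $\Delta=0$ if $c>1$, while for $c<1$
\[
\Delta=(1-c)\Big[\log^2(1-c)-2\log(1-c)+\sum_v\sigma_v\log^2a_v\Big].
\]
\end{proposition}

Since $\Li(x_{uv})+\Li(x_{vu})=-\frac12\log^2(a_v/a_u)$, the double sum term in (\ref{eq:alpha}) equals
\begin{equation}\label{eq:merged}
\sum_{(u,v)\in\mathcal{P}}\Big[2(\sigma_vw_u-\sigma_uw_v)\Li(x_{uv})+w_v\log^2\frac{a_v}{a_u}\Big].
\end{equation}
Hence $T_1+T_2$ dilogarithms suffice for $\dLE$. Merging reciprocal arguments in the expression of \cite{mestre24} gives the same count. Our main result is that no further saving is possible.

\begin{theorem}\label{thm:exact}
The minimum number of calls in a general dilogarithmic formula for $\dLE$ is exactly $T_1+T_2$. If $\max(n_1,n_2)\geq5$, there is no general dilogarithmic formula, of any length, whose algebraic steps are all extractions of radicals.
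\end{theorem}

In particular, $\dLE$ is not an elementary function. The proof also shows that the roots $\mu_k$ can be recovered by radicals from the quantities computed by any general dilogarithmic formula. In this sense every such formula solves the polynomial equation of \cite{mestre24}.

Next, one may try other special functions. Say that $g$ has \emph{order at most $r$} if $s,g(s),\dots,g^{(r)}(s)$ satisfy a nontrivial polynomial equation over $\CC$. Bessel, Gauss hypergeometric and elliptic functions with fixed parameters have order at most two, and $\mathrm{Li}_r$ has order at most $r$.

\begin{theorem}\label{thm:other}
A general formula for $\dLE$ whose calls are to functions of order at most $r$ has at least $(T_1+T_2)/(r^2+r+1)$ calls.
\end{theorem}

The functions may differ from call to call, and their differential equations may have any degree.

Finally, one may exploit the fact that multiplicities are integers. This makes a large difference for logarithms: a sum $\sum_kK_k\log y_k$ becomes a single logarithm once the $K_k$ are fixed. For the dilogarithms in $\dLE$, the gain is typically of lower order.

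\begin{theorem}\label{thm:tailored}
Let $n_1,n_2\geq3$.
\begin{enumerate}
\item[(a)] Every tailored dilogarithmic formula for $\dLE$ has at least $2(n_1+n_2)-4$ calls.
\item[(b)] There is an integer $h=h(n_1,n_2)$ with the following property. Suppose that, for each $j$, the integers $N_jw_u^{(j)}$, $u\leq q_j$, satisfy no nontrivial linear relation with integer coefficients in $[-h,h]$. Then every tailored dilogarithmic formula has at least $T_1+T_2-q_1-q_2$ calls.
\end{enumerate}
\end{theorem}

The integers in (b) are the multiplicities, together with $N-M$ in the undersampled regime. The excluded lists lie on finitely many hyperplanes and so have density zero. Our proof does not give an explicit value of $h$.

The proofs are in Appendices B--D. We first show that any dilogarithmic formula, however it is nested, yields a decomposition of the symbol of (\ref{eq:alpha}). This tensor has rank $O(n)$, so its rank gives only a linear bound. However, the arguments of the calls combine multiplicatively with \emph{rational} exponents, while the weights can be taken linearly independent over $\Q$. This forces the arguments to generate every $x_{uv}$ separately. An isotropy argument then shows that each call accounts for at most one of them.

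\section{Examples}

For $\mathbf{R}=\mathbf{I}_M$ and $c<1$, the nodes are $1$ and $1-c$. Writing $\lambda=\log(1-c)$, Proposition~\ref{prop:form} gives
\[
\beta_1=-1-\frac{1-c}{c}\lambda,\quad
\alpha=2+2\Li(c)-2\frac{1-c}{c}(\lambda^2-\lambda).
\]
As $c\to1$, these tend to $-1$ and $2+\pi^2/3$, the first two logarithmic moments of the square Marchenko--Pastur law.

The first experiment of \cite{mestre24} has $n_1=n_2=4$. As printed, the closed form of that paper then has $56$ nonconstant dilogarithmic terms when both matrices are oversampled and $70$ when both are undersampled. The optimal general formulas have $44$ and $50$. A tailored formula needs at least $12$ for any multiplicities, and at least $36$ and $40$ under the condition of Theorem~\ref{thm:tailored}(b).

Some condition of this kind is necessary. If all multiplicities are equal, the dilogarithms with $u<v\leq n$ drop out of (\ref{eq:merged}). For two oversampled matrices with $M\geq3$ simple eigenvalues each, the minimum for tailored formulas therefore lies between $4M-4$ and $2M^2$.

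\section{Conclusions}

Among general formulas, the closed form of \cite{mestre24} uses the least possible number of dilogarithms once reciprocal arguments are merged. Its polynomial roots cannot be replaced by radicals when there are five or more distinct eigenvalues, and other special functions of bounded order gain at most a constant factor. Tailored formulas gain only a linear number of dilogarithms for almost all multiplicities and sample sizes. The optimal length for the exceptional ones, which include simple spectra, remains open.

\section*{Appendix A\\ Derivation of Proposition~\ref{prop:form}}

Put $\gamma_0=0$, $c_0=1-c$ and, for $s>0$,
\begin{gather*}
A(s)=\phi(\mu_0-s)=1-\sum_{k=1}^n\frac{c_k\gamma_k}{s+a_k},\\
t(s)=(s-\mu_0)A(s)=s\prod_{v=1}^{2n}(s+a_v)^{\sigma_v}.
\end{gather*}
The function $A$ increases from $\max(c_0,0)$ to $1$. Hence $t$ is an increasing bijection of $(0,\infty)$, and $\omega(-t(s))=\mu_0-s$.

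The factor multiplying $g(z)$ in (\ref{eq:Ik}) is the Stieltjes transform $\int(x-z)^{-1}d\rho_k(x)$ of a probability measure on $[0,\infty)$ \cite{hachem07}. Therefore $I_k(g)=\int_{x>0}g\,d\rho_k$ and
\begin{equation}\label{eq:rho}
\int\frac{x}{x+t(s)}\,d\rho_k(x)=\frac{\gamma_k}{s+a_k}.
\end{equation}
Letting $s\to0$ gives $\sum_{k\geq1}c_k\rho_k((0,\infty))=\min(c,1)$. Under the probability density $x/(x+t)^2$ on $t>0$, the variable $\log t$ is logistic, with mean $\log x$ and variance $\pi^2/3$. Differentiating (\ref{eq:rho}) and writing $\lambda(s)=\log t(s)$, we thus obtain
\[
\beta_k=\int_0^\infty\!\frac{\gamma_k\lambda\,ds}{(s+a_k)^2},\quad
c\alpha=\int_0^\infty\!A'\lambda^2ds-\frac{\pi^2}3\min(c,1).
\]
Formula (\ref{eq:beta}) follows from
\[
\int_0^\infty\frac{a\log(s+b)}{(s+a)^2}\,ds=\log a+\frac{b\log(b/a)}{b-a},
\]
whose last term is read as $0$ for $b=0$ and as $1$ for $b=a$.

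To evaluate $\alpha$, let
\[
B(s)=\frac{A(s)}{s-\mu_0}=\sum_{k=0}^n\frac{c_k}{s+\gamma_k-\mu_0}.
\]
Thus $B=\sum_{u\leq q}w_u/(s+a_u)$, plus $c_0/s$ when $c<1$. From $A\lambda'=A'+B$ we get
\[
A'\lambda^2=\big[A(\lambda^2-2\lambda+2)\big]'+2B-2B\lambda.
\]
Integrate over $[\epsilon,R]$ and let $\epsilon\to0$, $R\to\infty$. For $a>0$ and $b\geq0$, up to $o(1)$,
\[
\int_\epsilon^R\frac{\log(s+b)}{s+a}\,ds=\frac{\log^2R-\log^2a}2-\Li\Big(1-\frac ba\Big).
\]
Since $\sum_{k=0}^nc_k=1$, the terms at $R$ add up to $2$. Apart from these, each $u\leq q$ contributes
\[
w_u\Big[\log^2a_u-2\log a_u+\frac{\pi^2}3+2\sum_{v\neq u}\sigma_v\Li(x_{uv})\Big].
\]
For $c>1$ the boundary term at $\epsilon$ vanishes. For $c<1$ we have $\lambda(\epsilon)=\log(c_0\epsilon)+O(\epsilon)$ and, up to $o(1)$,
\[
2\!\int_\epsilon^R\!\frac{\lambda\,ds}s=\log^2\!R-\log^2\!\epsilon-2\log c_0\log\epsilon+\!\sum_v\sigma_v\log^2\!a_v.
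\]
The term $c_0/s$ and the boundary term at $\epsilon$ then contribute $-2c_0-\Delta$ together. Adding everything and using $\sum_uw_u=\min(c,1)$ gives (\ref{eq:alpha}).

\section*{Appendix B\\ From formulas to symbols}

We use the method of differential forms of Ax \cite{ax71} and Rosenlicht \cite{rosenlicht76}. Parts (a) and (b) of Lemma~\ref{lem:forms} are standard in that method.

Let $\F$ be a field of characteristic zero with finitely many derivations, whose common field of constants $\K$ is algebraically closed. The letter $\partial$ stands for any of these derivations. Let $\Omega$ be the $\F$-vector space of K\"ahler differentials of $\F$ over $\K$. From now on $d$ is this algebraic differential, so that algebraically independent elements have linearly independent differentials. Let $\iota_\partial$ be the contraction defined by $\iota_\partial\,dy=\partial y$, and consider the $\K$-vector space
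\[
H=\{\eta\in\Omega:\ \iota_\partial\eta=0,\ \iota_\partial\,d\eta=0\ \text{for all }\partial\}.
\]

A logarithm of $x\in\F^\times$ is an element $\ell_x\in\F$ with $\partial\ell_x=\partial x/x$. Let $G$ be the group of elements that have one. Put $V=(G/\K^\times)\otimes\Q$ and $V_\K=V\otimes_\Q\K$, and write $[x]$ for the class of $x$ in $V$. The closed form
\[
\theta_x=d\ell_x-dx/x
\]
lies in $H$, and $[x]\mapsto\theta_x$ defines a linear map $\theta:V_\K\to H$. When $x,1-x\in G$, the \emph{symbol} of $x$ is $\langle x\rangle=[x]\wedge[1-x]$.

\begin{lemma}\label{lem:forms}
(a) The natural map $\F\otimes_\K H\to\Omega$ is injective.

(b) The map $\theta$ is injective. Hence it induces injections $\F\otimes_\Q V\to\Omega$ and $\theta:\Lambda^2V_\K\to\Lambda^2\Omega$.

(c) If $x,1-x\in G$ and $\partial y=-\ell_{1-x}\,\partial x/x$, then
\[
\psi_x=dy+\ell_{1-x}\,dx/x+\ell_x\theta_{1-x}
\]
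lies in $H$, and $d\psi_x=\theta\langle x\rangle$.

(d) If $\kappa_i\in\K$ and $\sum_i\kappa_i\,\ell_{x_i}\wedge\ell_{1-x_i}=0$ in $\Lambda^2_\K(\F/\K)$, then $\sum_i\kappa_i\langle x_i\rangle=0$.
\end{lemma}

\begin{IEEEproof}
(a) Take a shortest relation $\sum f_i\eta_i=0$ among $\K$-independent elements of $H$, with $f_1=1$. Applying $\iota_\partial d$ gives the shorter relation $\sum(\partial f_i)\eta_i=0$. So all $f_i$ are constants, a contradiction.

(b) We use \cite[Prop.~4]{rosenlicht76}: if $b_1,\dots,b_m\in\K$ are independent over $\Q$ and $\sum b_i\,dx_i/x_i=dy$, then every $x_i$ is algebraic over $\K$. Any element of $V_\K$ can be written as $\sum b_i[x_i]$ with such $b_i$. If $\theta$ annihilates it, then all $x_i\in\K$, so it is zero. The rest follows from (a).

(c) Clearly $\iota_\partial\psi_x=0$. Since $d(1-x)\wedge dx=0$,
\[
d\psi_x=\theta_{1-x}\wedge dx/x+d\ell_x\wedge\theta_{1-x}=\theta_x\wedge\theta_{1-x},
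\]
which is annihilated by $\iota_\partial$.

(d) Let $\eta=\sum\kappa_i(\ell_{x_i}\theta_{1-x_i}-\ell_{1-x_i}\theta_{x_i})$. Expand
\[
(d\ell_{x_i}-\theta_{x_i})\wedge(d\ell_{1-x_i}-\theta_{1-x_i})=0
\]
and sum with weights $\kappa_i$. The hypothesis removes the terms $d\ell\wedge d\ell$, which leaves $d\eta=\theta(\sum\kappa_i\langle x_i\rangle)$. Thus $\eta\in H$. As $\eta$ is in the $\F$-span of $\theta(V)$, part (a) puts it in $\theta(V_\K)$. So $d\eta=0$, and (b) concludes.
\end{IEEEproof}

Given a formula, let $\F$ be the field of all meromorphic functions on the ball, with the partial derivatives as derivations and $\K=\CC$. We pass to a smaller ball, possibly with another center, whenever finitely many functions need to have logarithms. For each matrix and each $u\leq q$, define
\[
S_u=\sum_{v\neq u}\sigma_v\langle x_{uv}\rangle .
\]
For a $\CC$-linear map $\tau:\F\to\CC$, put
\[
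S^\tau=\sum_{j=1}^2\sum_{u\leq q_j}\tau\big(w_u^{(j)}/c^{(j)}\big)\,S_u^{(j)}.
\]

\begin{lemma}\label{lem:transfer}
Consider a general or tailored formula. Let $X\subset H$ be such that, for each call $y=g(\xi)$, the form $dy$ is in the $\F$-span of $d\xi$, $X$ and $\theta(V)$. Then, for every $\tau$, the form $\theta(S^\tau)$ is a $\CC$-linear combination of the $d\chi$, $\chi\in X$.
\end{lemma}

\begin{IEEEproof}
Let $H_0$ be the $\CC$-span of $X$ and $\theta(V)$, and let $E$ be the $\F$-span of the differentials of the variables. We claim that $d\F_i\subset E+\F H_0$ for all $i$. An algebraic step does not enlarge the span of the differentials. For $y=\log\xi$ we have $dy=\theta_\xi+d\xi/\xi$, and for $y=e^\xi$ we have $dy=y(d\xi-\theta_y)$. Calls are covered by the hypothesis, so the claim follows by induction.

Let $\Psi_u=\sum_{v\neq u}\sigma_v\psi_{x_{uv}}\in H$. The same rules, applied to (\ref{eq:dbar}), (\ref{eq:beta}) and (\ref{eq:alpha}), show that the differential of $\dLE$ is congruent modulo $E+\F\theta(V)$ to $2\Psi$, where
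\[
\Psi=\sum_{j}\sum_{u\leq q_j}\big(w_u^{(j)}/c^{(j)}\big)\Psi_u^{(j)}.
\]
Hence $\Psi\in E+\F H_0$. Its component in $E$ is annihilated by every $\iota_\partial$ and so vanishes. By Lemma~\ref{lem:forms}(a), the membership $\Psi\in\F H_0$ can be read in $\F\otimes_\CC H$. Applying $\tau\otimes\mathrm{id}$ gives
\[
\sum_{j,u}\tau\big(w_u^{(j)}/c^{(j)}\big)\Psi_u^{(j)}\in H_0 .
\]
Now apply $d$, using Lemma~\ref{lem:forms}(c) and $d\theta_x=0$.
\end{IEEEproof}

For a dilogarithmic formula, take $X$ to consist of the forms $\psi_\xi$ of the calls. Lemmas \ref{lem:forms}(b) and \ref{lem:transfer} give
\begin{equation}\label{eq:symbol}
S^\tau=\sum_{i=1}^L\kappa_i\langle\xi_i\rangle,\qquad\kappa_i\in\CC\setminus\{0\},
\end{equation}
where the $\xi_i$ are arguments of calls and $L$ is at most the number of calls.

The next lemma extracts a bound from such an identity. Its second part is the isotropy argument familiar from the gluing equations of Neumann and Zagier \cite{neumann85}. For a linear functional $f$, write $\iota_f(e\wedge e')=f(e)e'-f(e')e$.

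\begin{lemma}\label{lem:count}
Let $S=\sum_{i=1}^L\kappa_i\langle\xi_i\rangle$ with $\kappa_i\in\K\setminus\{0\}$, and let $U\subset V$ be the $\Q$-span of all $[\xi_i]$ and $[1-\xi_i]$.

(a) Every $\iota_fS$ lies in $U_\K$. If $\iota_fS=\sum b_ue_u$, with $e_u\in V$ and with $b_u\in\K$ independent over $\Q$, then all $e_u\in U$.

(b) If $S$ maps to zero in $\Lambda^2(V/W)_\K$ for a subspace $W\subset V$, then the image $\bar U$ of $U$ in $V/W$ has dimension at most $L$.
\end{lemma}

\begin{IEEEproof}
The first claim is clear, and the second follows by projecting to $(V/U)\otimes_\Q\K$. For (b), let $f$ range over the functionals on $V_\K$ that vanish on $W$. The vectors $(f[\xi_i],f[1-\xi_i])_{i\leq L}$ form a subspace of $\K^{2L}$ of dimension $\dim\bar U$. By hypothesis it is isotropic for the nondegenerate alternating form $\sum\kappa_i(s_it_i'-t_is_i')$. Its dimension is therefore at most $L$.
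\end{IEEEproof}

Below, $W$ is always the span of the classes $[a_v^{(j)}]$ of both matrices. Since $1-x_{uv}=a_v/a_u$, every $S_u^{(j)}$ maps to zero in $\Lambda^2(V/W)$.

\section*{Appendix C\\ Proofs of Theorems \ref{thm:exact} and \ref{thm:other}}

For a general formula, the $2n$ variables $\gamma_k,c_k$ are rational functions of the $2n$ nodes. Indeed, $\mu_0$ equals $0$ or $-a_{n+1}$, and the $c_k$ are recovered from the residues of $\phi$. The nodes of the two matrices are therefore algebraically independent. By unique factorization, the classes $[a_v^{(j)}]$ and $[a_u^{(j)}-a_v^{(j)}]$, $u<v$, are linearly independent. In particular, the $T_1+T_2$ classes $[x_{uv}^{(j)}]$, $(u,v)\in\mathcal{P}_j$, are independent modulo $W$.

Fix $j$ and $v$. Let $f:V\to\Q$ equal one on $[a_v^{(j)}]$ and zero on all other classes of nodes and node differences. Then $\iota_f$ annihilates the tensors $S_u$ of the other matrix, and
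\begin{equation}\label{eq:slice}
\iota_fS_u^{(j)}=-\sigma_v[x_{uv}^{(j)}],\qquad u\neq v.
\end{equation}

\emph{The count in Theorem~\ref{thm:exact}.} The upper bound is (\ref{eq:merged}). For the lower bound, choose $\tau$ to act on the functions $w_u^{(j)}/c^{(j)}$ by evaluation at values of the $c_k^{(j)}$ that are algebraically independent over $\Q$. For each $j$, the resulting $q_j$ numbers are linearly independent over $\Q$. By (\ref{eq:symbol}), (\ref{eq:slice}) and Lemma~\ref{lem:count}(a), the space $U$ contains $[x_{uv}^{(j)}]$ for all $(u,v)\in\mathcal{P}_j$. Lemma~\ref{lem:count}(b) gives $L\geq T_1+T_2$.

\emph{Radicals.} Since $[x_{1v}]\in U$, a positive power of $x_{1v}$ lies in $\F_J$. Also $a_1=\gamma_1$ if $c<1$, and $a_1=\gamma_1/x_{1,n+1}$ if $c>1$. Hence all nodes and all $\mu_k$ lie in a radical extension of $\F_J$, and the polynomial
\[
P(\omega)=\phi(\omega)\prod_{k=1}^n(\omega-\gamma_k)
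\]
splits there. Its Galois group over $\F_0$ is the symmetric group $\mathfrak{S}_n$, because its roots and the $\gamma_k$ are algebraically independent and the $c_k$ are symmetric in the roots.

The rest is the classical extension of the Abel--Ruffini argument to quadratures \cite{khovanskii14}. Suppose all algebraic steps are radicals. Insert $\log(1-\xi)$ before each call, so that every $\F_i$ is closed under differentiation. If a logarithm or dilogarithm $y_i$ is algebraic of degree $m$ over $\F_{i-1}$, then $y_i-\mathrm{Tr}(y_i)/m$ is constant, so $y_i\in\F_{i-1}$. If an exponential $y_i$ is algebraic of degree $m$, then $y_i^m/\mathrm{Norm}(y_i)$ is constant. Every step is thus purely transcendental or cyclic. The former preserves the Galois group of $P$, and the latter replaces it by a normal subgroup with cyclic quotient. For $n\geq5$ the alternating group is perfect, so it survives all steps, including the final radicals. Then $P$ cannot split, a contradiction. \hfill$\blacksquare$

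\emph{Proof of Theorem~\ref{thm:other}.} Consider a call $g(\xi)$. The field $\mathbb{E}=\CC(s,g,g',\dots)$, with derivation $D$ in $s$, has transcendence degree at most $r+1$. The kernel of $\iota_D$ on its differentials thus has dimension at most $r$. This kernel contains $dg-g'ds$ and is preserved by $\iota_Dd$.

Let $\boldsymbol{\eta}$ be a column formed by a basis of the kernel, and write $\iota_Dd\boldsymbol{\eta}=\mathbf{A}\boldsymbol{\eta}$ with $\mathbf{A}$ a matrix over $\mathbb{E}$. On a small disc in the range of $\xi$, take an invertible holomorphic solution of $\mathbf{Z}'=-\mathbf{Z}\mathbf{A}$. The differential field $\mathbb{E}(\mathbf{Z})$ has transcendence degree at most $r^2+r+1$, and $\boldsymbol{\chi}=\mathbf{Z}\boldsymbol{\eta}$ satisfies
\[
\iota_D\boldsymbol{\chi}=0,\qquad\iota_Dd\boldsymbol{\chi}=(\mathbf{Z}'+\mathbf{Z}\mathbf{A})\boldsymbol{\eta}=0.
\]
After shrinking the ball, composition with $\xi$ embeds $\mathbb{E}(\mathbf{Z})$ in $\F$, and $\partial$ acts on the image as $(\partial\xi)D$. The entries of $\boldsymbol{\chi}$ therefore map into $H$. Collected over all calls, they form a set $X$ as in Lemma~\ref{lem:transfer}.

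Let $\Omega'\subset\Omega$ be the $\F$-span of the differentials of all these embedded fields. With $L$ calls, $\dim\Omega'\leq L(r^2+r+1)$. Lemma~\ref{lem:transfer} gives $\theta(S^\tau)\in\Lambda^2\Omega'$ for all $\tau$.

Fix $j$ and $(u,v)\in\mathcal{P}_j$. The $q_j$ functions $w_{u'}^{(j)}/c^{(j)}$ are independent over $\CC$, so we can choose $\tau$ to be one at $u'=u$ and zero at the others. By Lemma~\ref{lem:forms}(b), the functional $f$ of (\ref{eq:slice}) extends through $\theta$ to an $\F$-linear functional on $\Omega$. Contracting $\theta(S^\tau)$ with it gives $\theta[x_{uv}^{(j)}]\in\Omega'$. These $T_1+T_2$ forms are independent over $\F$, which proves the bound. \hfill$\blacksquare$

\section*{Appendix D\\ Proof of Theorem \ref{thm:tailored}}

With the weights fixed, the nodes are no longer independent, and we must find their multiplicative relations. Recall that $\gamma_0=0$ and $c_0=1-c\neq0$, and write
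\[
P(\omega)=\prod_{i=1}^n(\omega-\nu_i)=\sum_{k=0}^nc_k\prod_{l\neq k}(\omega-\gamma_l),
\]
where $l$ also runs from $0$ to $n$. From $P(\gamma_k)=c_k\prod_{l\neq k}(\gamma_k-\gamma_l)$ we get
\begin{equation}\label{eq:res}
\sum_i[\gamma_k-\nu_i]=\sum_{l\neq k}[\gamma_k-\gamma_l],\qquad k=0,\dots,n.
\end{equation}

\begin{lemma}\label{lem:rel}
For $n\geq3$, the relations (\ref{eq:res}) generate all linear relations among the classes of the pairwise differences of $\gamma_0,\dots,\gamma_n,\nu_1,\dots,\nu_n$.
\end{lemma}

\begin{IEEEproof}
We first check that $P$ has Galois group $\mathfrak{S}_n$ over $\CC(\gamma_1,\dots,\gamma_n)$. Write $P=(\omega-\gamma_n)Q+c_n\prod_{l<n}(\omega-\gamma_l)$. The polynomial $Q$ does not involve $\gamma_n$ and is nonzero at each $\omega=\gamma_l$, $l<n$. So $P$ is linear in $\gamma_n$ with coprime coefficients, and is therefore irreducible. At $\gamma_n=\gamma_{n-1}$ it becomes the separable polynomial $(\omega-\gamma_{n-1})\tilde P$, where $\tilde P$ is of the same type with the last two weights merged. By induction on $n$ and specialization, the group contains the stabilizer $\mathfrak{S}_{n-1}$ of a root. Being transitive, it is $\mathfrak{S}_n$.

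Now suppose that
\[
\prod_{k<l}(\gamma_k-\gamma_l)^{A_{kl}}\prod_{k,i}(\gamma_k-\nu_i)^{B_{ki}}\prod_{i<i'}(\nu_i-\nu_{i'})^{C_{ii'}}
\]
is constant, with integer exponents. This algebraic identity is preserved by the Galois group. It therefore holds for every labeling of the roots, wherever no factor vanishes.

Let $\gamma_k-\gamma_l=\epsilon\to0$ for some $k,l\geq1$, with the other eigenvalues positive and distinct. The roots stay simple, and exactly one of them, which may carry any label $i$, tends to the collision point. The values of $P(\gamma_k)$ and $P(\gamma_l)$ show that $\gamma_k-\nu_i$ and $\gamma_l-\nu_i$ have exact order $\epsilon$. All other factors have nonzero limits. Hence
\[
A_{kl}+B_{ki}+B_{li}=0\quad\text{for all }i\text{ and }1\leq k<l.
\]
As $n\geq3$, it follows that $B_{ki}$ does not depend on $i$ for $k\geq1$. Subtracting multiples of (\ref{eq:res}), we may assume $B_{ki}=0$ for $k\geq1$, and then $A_{kl}=0$ for $k,l\geq1$.

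Next let three eigenvalues tend to a common positive value. Among the remaining factors, only one difference $\nu_i-\nu_{i'}$ tends to zero, and its labels are arbitrary. So all $C_{ii'}=0$. This limit also shows that $\nu_i/\nu_{i'}$ is not constant. Exchanging the labels $i$ and $i'$ then gives $B_{0i}=B_{0i'}$. After subtracting a multiple of (\ref{eq:res}) for $k=0$, only a constant monomial in the $\gamma_k$ is left, and it must be trivial.
\end{IEEEproof}

Let $e_{uv}=e_{vu}$ be the class of $a_u-a_v$ in $V/W$. The differences in Lemma~\ref{lem:rel} are, up to sign, the nodes and the node differences. The lemma therefore says that the only relations among the $e_{uv}$, $(u,v)\in\mathcal{P}$, are generated by
\begin{equation}\label{eq:rele}
\sum_{v>q}e_{uv}-\sum_{v\leq q,\,v\neq u}e_{uv}=0,\qquad u\leq q.
\end{equation}
These $q$ relations are independent, so the $e_{uv}$ span a space of dimension $T-q$. The lemma also shows that the $[a_v]$ are independent if $c>1$, and satisfy only $\sum\sigma_v[a_v]=0$ if $c<1$. No further relation links the two matrices, since their variables are disjoint.

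In a tailored formula the weights are constants. Taking $\tau(1)=M$ in (\ref{eq:symbol}) gives
\begin{equation}\label{eq:symfixed}
S:=\sum_{j}\sum_{u\leq q_j}N_jw_u^{(j)}S_u^{(j)}=\sum_{i=1}^L\kappa_i\langle\xi_i\rangle.
\end{equation}
Fix one matrix, let $f$ be a functional that vanishes on the classes of the other, and put $f_v=f[a_v]$. The $f_v$ are arbitrary, except that $\sum\sigma_vf_v=0$ when $c<1$. Modulo $W$,
\begin{equation}\label{eq:slice2}
\iota_fS_u\equiv\sum_{v\neq u}\sigma_v(f_u-f_v)\,e_{uv}.
\end{equation}

\emph{Part (a).} By Lemma~\ref{lem:count}(a), the space $\bar U_\CC$ contains
\[
\sum_{(u,v)\in\mathcal{P}}(\sigma_vw_u-\sigma_uw_v)(f_u-f_v)\,e_{uv}.
\]
We claim that this vanishes only if all $f_v$ are equal. Suppose its coefficients are a combination of the relations (\ref{eq:rele}) with multipliers $b_u$. For $v>q$ we get $w_u(f_u-f_v)=b_u$. These $f_v$ thus share one value, which we subtract from every $f_v$. Then $b_u=w_uf_u$, and the pairs $u<v\leq q$ give
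\[
(\sigma_vw_u-\sigma_uw_v)(f_u-f_v)=-w_uf_u-w_vf_v.
\]
For $v\leq n$ this reads $f_u/w_u+f_v/w_v=0$, which forces $f_1=\dots=f_n=0$ because $n\geq3$. If $q=n+1$, the case $v=n+1$ then gives $f_{n+1}=0$. This proves the claim.

The admissible vectors $(f_v)$ form a space of dimension at least $2n-1$. Each matrix therefore contributes at least $2n-2$ dimensions to $\bar U$, and Lemma~\ref{lem:count}(b) concludes.

\emph{Part (b).} We use compactness, following the way in which uniform statements are drawn from Ax's theorem in \cite{zilber02}. Suppose that no $h$ works. For each $h$, choose a counterexample, with its field $\F^{(h)}$ and its identity (\ref{eq:symfixed}). Along a subsequence, the regimes and the number $L<T_1+T_2-q_1-q_2$ are fixed. Let $\F$ be a nonprincipal ultraproduct of these differential fields. Its field of constants $\K$ is an ultrapower of $\CC$ and is algebraically closed. The nodes, the $\xi_i$, the required logarithms and all coefficients define elements of $\F$.

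We claim that (\ref{eq:symfixed}) holds over $\F$. Write it as $\sum_ib_i\langle x_i\rangle=0$, with a number of terms that does not depend on $h$. The linear map $[x]\mapsto\ell_x$ gives
\[
\sum_ib_i\,\ell_{x_i}\wedge\ell_{1-x_i}=0\quad\text{in }\Lambda^2_\CC(\F^{(h)}/\CC).
\]
This says that, modulo constants, the logarithms are $\CC$-linear combinations of a bounded number of elements, with coefficients satisfying a fixed finite system of polynomial equations involving the $b_i$. Such a statement passes to the ultraproduct. Lemma~\ref{lem:forms}(d) then proves the claim.

A fixed monomial in the nodes and their differences is constant in $\F$ exactly when it is constant in almost every $\F^{(h)}$. The relations in $\F$ are thus the ones described after Lemma~\ref{lem:rel}. On the other hand, any fixed nontrivial integer relation among the $N_jw_u^{(j)}$, $u\leq q_j$, fails for all large $h$. For each $j$, these elements of $\K$ are therefore independent over $\Q$. By Lemma~\ref{lem:count}(a), the space $\bar U$ contains (\ref{eq:slice2}) for every $u\leq q$ and every admissible rational vector $(f_v)$.

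If $c>1$, the $f_v$ are unrestricted, so $\bar U$ contains every $e_{uv}$ with $u\leq q$. If $c<1$, the coefficients in (\ref{eq:slice2}) range over all vectors with sum zero. The coefficients in (\ref{eq:rele}) sum to $n-(n-1)=1$, so again $\bar U$ contains every such $e_{uv}$. Lemma~\ref{lem:count}(b) now gives $L\geq T_1+T_2-q_1-q_2$, a contradiction. \hfill$\blacksquare$

\end{document}
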